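\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SOS}{\mathrm{SOS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Path-complete cones can be exponentially\\ simpler than every common cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The positivity of a linear system under arbitrary switching can be certified by one common cone, or by a path-complete family of cones attached to an automaton. We compare the two, measuring a cone by its smallest description as a projected linear matrix inequality. For infinitely many $n$, we construct three $n\times n$ matrices that have a common contracting cone and are strictly path-complete positive with $n$ simplicial cones, although every common invariant cone has size $2^{\Omega(n)}$. This gap is optimal up to the constant in the exponent. For a second triple with a common contracting cone, every path-complete family on every automaton has exponential size. Both results have counterparts for stability, with norms in place of cones.
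\end{abstract}

\section{Introduction}

To prove that a linear system is positive, one exhibits a cone that it contracts. To prove that it is stable, one exhibits a norm. For a switching system, the practical value of such a certificate depends on how concisely it can be written. The usual templates are polyhedra, ellipsoids and sums of squares, and all of them lead to linear matrix inequalities (LMIs).

\citet{FJS} introduced path-complete positivity, where the single cone is replaced by a family of cones indexed by the states of an automaton. It is modeled on the path-complete Lyapunov functions of \citet{AJPR}, and was extended to cones of higher rank by \citet{BFJ}. Forni, Jungers and Sepulchre end their paper with the suggestion that a family might give an easier proof even when a common contracting cone exists.

The same question underlies the whole path-complete method. \citet{AAJP} and \citet{PAAJ} showed that every path-complete Lyapunov function induces a common one, through a subset construction of exponential cost. This leaves open whether some other common certificate is always small. \citet{AJ} showed that the degree or number of pieces of a Lyapunov function cannot be bounded in terms of the dimension. Their result concerns particular templates, without auxiliary variables, and does not compare the two kinds of certificate. Auxiliary variables matter here, since they can themselves shorten a description exponentially.

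We answer the question for arbitrary switching, with size measured by the order of an LMI in which auxiliary variables are free. There is a constant $c>0$ such that the following hold for infinitely many $n$.
\begin{itemize}
\item Some triple of $n\times n$ matrices has a common contracting cone and a strict path-complete family of $n$ simplicial cones, yet every common invariant cone has size at least $2^{cn}$. So does every family on a De Bruijn graph or its dual. This persists on an open set of triples (Theorem~\ref{thm:gap}), and the saving can never be more than exponential (Proposition~\ref{prop:subset}).
\item Another triple has a common cone with contraction ratio $1-n^{-7}$, yet every path-complete family, on any automaton, has size at least $2^{cn}$ (Theorem~\ref{thm:limit}).
\item Both phenomena occur for stability, with weighted $\ell_1$ norms in place of simplicial cones (Theorem~\ref{thm:norms}).
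\end{itemize}
No complexity-theoretic assumption is used. To our knowledge, no superpolynomial bound of either kind was known for LMI certificates with auxiliary variables.

The proofs draw on the theory of extended formulations. The passage from descriptions to matrix factorizations is due to \citet{Yan} and \citet{GPT}. Matrices that count the solutions of a search problem, minus a constant, were studied by \citet{Hru} and \citet{GJW}. The latter used parity equations to obtain the bound $2^{\Omega(n/\log n)}$ for linear programs. The reduction from semidefinite factorizations to sums of squares of low degree is the strategy of \citet{LRS}, whose strongest bounds have the form $2^{n^\alpha}$ with a small $\alpha$. We need this reduction with an exponentially small error, and prove it in Lemma~\ref{lem:smooth}.\footnote{We recall a 2026 announcement by OpenAI of exponential semidefinite bounds for the matching polytope, with a related smoothing idea. We have not been able to check this recollection and do not rely on it. No priority is claimed for Lemma~\ref{lem:smooth} or Proposition~\ref{prop:rank}(a), which serve here as tools.}

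Section~\ref{sec:size} defines the size of a certificate and bounds the possible saving. Section~\ref{sec:systems} constructs the systems. Section~\ref{sec:rank} proves the lower bounds on factorizations, and Section~\ref{sec:main} applies them to cones and to norms.

\section{One cone versus many cones}\label{sec:size}

\subsection{Path-complete families}

We consider systems $\xi^+=A_\sigma\xi$ on $\R^n$, where $\sigma$ switches arbitrarily in a finite alphabet $\Sigma=\{0,1,\dots\}$. For a word $w=\sigma_1\cdots\sigma_k$, put $A_w=A_{\sigma_k}\cdots A_{\sigma_1}$. The cones of a certificate are always closed, convex, pointed and solid. A finite automaton $(Q,\Sigma,\delta)$ is \emph{path-complete} if every finite word labels a path. By compactness, every bi-infinite word then labels a bi-infinite path.

\begin{definition}[\citealp{FJS}]
Cones $(\cK_q)_{q\in Q}$ on a path-complete automaton form a \emph{path-complete family} if $A_\sigma\cK_i\subseteq\cK_j$ for every transition $i\xrightarrow{\sigma}j$. The family is \emph{strict} if $A_\sigma(\cK_i\setminus\{0\})\subseteq\inte\cK_j$ for every transition. When $Q$ has one state, we speak of a common \emph{invariant} or \emph{contracting} cone, respectively.
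\end{definition}

An automaton is \emph{complete} if every state has an outgoing transition for every letter, and \emph{co-complete} if every state has an incoming one. It is \emph{unambiguous} if no bi-infinite word labels two different paths. De Bruijn graphs are complete and their duals are co-complete. Automata whose state is a window of past and future letters are unambiguous.

\subsection{The size of a certificate}

Let $\mathbb S^s_+$ be the set of positive semidefinite (psd) matrices of order $s$.

\begin{definition}
The \emph{size} of a set $\cK\subseteq\R^n$ is the least $s\ge1$ such that $\cK=\Pi(\mathcal L\cap\mathbb S^s_+)$ for a linear space $\mathcal L$ of symmetric matrices and a linear map $\Pi$. It is infinite if there is no such $s$. The size of a family is the sum of the sizes of its cones.
\end{definition}

A cone with $s$ facets or $s$ extreme rays has size at most $s$. Simplicial and ellipsoidal cones have size at most $n$. By taking block diagonal matrices, one sees that the size of a sum or an intersection is at most the sum of the sizes. The coefficients of $\mathcal L$ and $\Pi$ are arbitrary real numbers, and nothing is charged for verifying the inclusions. These conventions only strengthen a lower bound.

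\subsection{The saving is at most exponential}

\begin{lem}\label{lem:perron}
Let $A$ have a simple eigenvalue $\rho>0$ that exceeds the moduli of the others, with right and left eigenvectors $p,\ell$ such that $\ell^Tp>0$. If $A^j\cK\subseteq\cK$ for a cone $\cK$ and some $j\ge1$, then either $p\in\cK$ and $\ell\ge0$ on $\cK$, or $-p\in\cK$ and $\ell\le0$ on $\cK$.
\end{lem}
\begin{proof}
The powers of $(A/\rho)^j$ converge to $p\ell^T/\ell^Tp$. Hence $(\ell^T\xi)p\in\cK$ for all $\xi\in\cK$. The numbers $\ell^T\xi$ are not all zero because $\cK$ is solid, and do not take both signs because $\cK$ is pointed.
\end{proof}

The next result adapts the subset construction of \citet{AAJP}. The additional point is to orient the cones consistently.

\begin{prop}\label{prop:subset}
Suppose that a system has a common contracting cone and a strict path-complete family with $N$ states and size $s$. Then it has a common contracting cone of size at most $2^Ns$.
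\end{prop}
\begin{proof}
Some strongly connected component of the automaton is path-complete. Otherwise, concatenate one unreadable word per component into a word $w$. A path changes component at most $N-1$ times, so $w^N$ would be unreadable. We keep only a path-complete component.

Let $\cK$ be a common contracting cone. By Perron--Frobenius theory \citep{Van}, $A_0$ satisfies the hypothesis of Lemma~\ref{lem:perron}, with $p\in\cK$ and $\ell>0$ on $\cK\setminus\{0\}$. Call a state \emph{recurrent} if it lies on a cycle labeled by zeros. After negating all the $\cK_q$ if necessary, $p$ belongs to the cone of some recurrent state. By strong connectivity, every $\cK_q$ then contains a nonzero vector of $\cK$. So the first alternative of Lemma~\ref{lem:perron} holds at every recurrent state $q$, and strictness gives $\ell>0$ on $\cK_q\setminus\{0\}$ there.

Let $Q(w)$ be the set of endpoints of paths labeled $w$. Put $\cC_w=\bigcap_{q\in Q(w)}\cK_q$, and let $\cC$ be the sum of the distinct sets $\cC_w$. Its size is at most $2^Ns$.

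A path labeled $0^N$ meets a recurrent state. Reading $w0^N$ therefore shows that $\ell>0$ on $\cC_w\setminus\{0\}$, so $\cC$ is closed and pointed. The same observation shows that $p\in\cC_{0^N}$. Finally, $A_\sigma(\cC_w\setminus\{0\})\subseteq\inte\cC_{w\sigma}$. Hence $\cC$ is solid and contracting.
\end{proof}

\section{Systems with a short path-complete certificate}\label{sec:systems}

\subsection{Cones that follow one coordinate}

Let $\Omega$ be a set of $n$ elements. Let $P_1,P_2$ be permutations of $\Omega$, identified with their matrices, that preserve a family $\cX$ of subsets. Fix $X_*\in\cX$, a set $Y\subseteq\Omega$ and a number $\theta\ge1$ such that
\begin{equation}\label{eq:meet}
|X\cap Y|\ge\theta\qquad\text{for all }X\in\cX .
\end{equation}
Write $\one_X$ for the indicator vector of $X$, and $\one=\one_\Omega$. With $\varepsilon=n^{-5}$, define
\begin{equation}\label{eq:system}
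\begin{gathered}
A_0=p\,\ell^T,\qquad p=\one_{X_*}+\varepsilon\one,\qquad \ell=\one_Y-\frac{\theta}{4n}\one,\\
A_\sigma=(1-\varepsilon)P_\sigma+\frac{\varepsilon}{n}\one\one^T\qquad(\sigma=1,2).
\end{gathered}
\end{equation}
Two modes shuffle the coordinates, and the third measures and resets the state. For $\omega\in\Omega$, let
\[
\cK_\omega=\Big\{\xi\ge0:\ \xi_\omega\ge\frac{\one^T\xi}{2n}\Big\}.
\]
The inequality $\xi_\omega\ge0$ is redundant and the other $n$ are independent, so $\cK_\omega$ is simplicial.

\begin{prop}\label{prop:upper}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] System \eqref{eq:system} has a common contracting cone, whose Hilbert metric each mode contracts by a factor at most $1-n^{-7}$.
\item[(b)] If $\theta=1$, the $n$ cones $\cK_\omega$ form a strict path-complete family.
\end{enumerate}
\end{prop}
\begin{proof}
We have $P_\sigma\cK_\omega=\cK_{P_\sigma\omega}$ and $\one\in\inte\cK_\omega$ for all $\omega$, and $p\in\inte\cK_\omega$ for $\omega\in X_*$.

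(b) Take $Q=\Omega$. The transitions are $\omega\xrightarrow{\sigma}P_\sigma\omega$ for $\sigma=1,2$, and $\omega\xrightarrow{0}\omega'$ for all $\omega\in Y$, $\omega'\in X_*$. The strict inclusions for $\sigma=1,2$ follow from the facts above. Those for $\sigma=0$ hold because $\ell^T\xi\ge\one^T\xi/(4n)$ on $\cK_\omega$ when $\omega\in Y$.

Any word has the form $w_0\,0\,w_1\,0\cdots0\,w_k$, where the $w_i$ contain no zero. By \eqref{eq:meet}, each $w_i$ labels a path from $X_*$ to $Y$. Transitions labeled $0$ join these paths, so the automaton is path-complete.

(a) Put $\cC_X=\bigcap_{\omega\in X}\cK_\omega$ and $\cC=\sum_{X\in\cX}\cC_X$. This polyhedral cone lies in the orthant, is preserved by $P_1,P_2$, and has $\one$ and $p$ in its interior. By \eqref{eq:meet}, $\ell^T\xi\ge\theta\one^T\xi/(4n)$ on each $\cC_X$, hence on $\cC$. So $\cC$ is contracting.

If $\xi\in\cC$, $\one^T\xi=1$ and $\sigma\ne0$, both $A_\sigma\xi-(\varepsilon/n)\one$ and $3\cdot\one-A_\sigma\xi$ lie in $\cC$. Thus $A_\sigma\cC$ has Hilbert diameter $D\le2\log(3n/\varepsilon)$, while $A_0\cC$ has diameter zero. By Birkhoff's theorem \citep{Bus}, the contraction ratio is at most $\tanh(D/4)\le1-\varepsilon/(3n)\le1-n^{-7}$.
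\end{proof}

\begin{example}
Let $n$ be odd, let $\cX$ consist of all sets of $(n+1)/2$ elements, and take $Y\in\cX$. After each reset, the automaton guesses one coordinate of $X_*$ that will be in $Y$ at the next reset. It follows that coordinate and ignores the others. The common cone constructed above has instead one summand for each member of $\cX$.
\end{example}

In this example the sets meet because of a count, and a count survives averaging. To defeat every convex description, we make them meet for a reason of parity.

\subsection{An inconsistent parity system}

Consider variables $z\in\{\pm1\}^I$, with $|I|=m$, and write $z^S=\prod_{i\in S}z_i$. A parity system consists of equations $z^{S_e}=c_e$, $e\in E$, with $c_e=\pm1$. The number of equations violated by $z$ is
\[
\nu(z)=\tfrac12\sum_{e\in E}\big(1-c_ez^{S_e}\big).
\]
For $T\subseteq E$, put $\partial T=\bigoplus_{e\in T}S_e$, where $\oplus$ is symmetric difference. We use the expander codes of \citet{SS}.

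\begin{lem}\label{lem:parity}
There are constants $\Delta$, $\Delta'$ and $\beta>0$, and parity systems with arbitrarily large $m$, such that:
\begin{enumerate}
\item[(i)] $2m\le|E|\le3m$, each $S_e$ has at most $\Delta$ elements, and each variable occurs in at most $\Delta$ equations;
\item[(ii)] $|\partial T|\ge|T|/\Delta$ whenever $|T|\le\beta m$;
\item[(iii)] $\nu(z)\ge m/5$ for every $z$;
\item[(iv)] a group $\Gamma$ of order at most $m$, with $\Delta$ generators, acts on $I$ and $E$ so that $S_{ge}=gS_e$, and has $\Delta'$ orbits on $I$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix a large $\Delta$ such that $\Delta-1$ is a prime congruent to $1$ modulo $4$. By \citet{LPS}, there are arbitrarily large groups $\Gamma$ with a connected simple $\Delta$-regular Cayley graph whose second largest eigenvalue is at most $2\sqrt\Delta\le\Delta/400$.

Put $\Delta'=\lfloor\Delta/4\rfloor$. Choose a binary matrix with $\Delta'$ rows and one column per generator, in which no nonempty set of fewer than $\Delta/50$ columns sums to zero modulo $2$. A random matrix works with positive probability, since there are at most $2^{0.15\Delta}<2^{\Delta'}$ such sets.

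Let $I=\Gamma\times\{1,\dots,\Delta'\}$ and let $E$ be the edge set. The variable $(g,i)$ occurs in the equation $\{g,gh\}$ when the entry in row $i$ and column $h$ is $1$. This gives (i), and left multiplication gives (iv).

Let $\beta=1/(800\Delta)$ and $0<|T|\le\beta m$. The set $U$ of endpoints of $T$ has at most $|\Gamma|/400$ elements. The eigenvalue bound gives
\[
2|T|\le\Delta|U|^2/|\Gamma|+2\sqrt\Delta\,|U|\le\Delta|U|/200 .
\]
So at least half of the vertices of $U$ meet fewer than $\Delta/50$ edges of $T$. Each of them contributes a variable to $\partial T$. Hence $|\partial T|\ge|U|/2\ge|T|/\Delta$.

Finally, at most $2^m2^{0.47|E|}<2^{|E|}$ sign vectors lie within Hamming distance $|E|/10$ of some vector $(z^{S_e})_e$. Any other vector $(c_e)$ satisfies (iii).
\end{proof}

We fix the constants
\begin{equation}\label{eq:constants}
L=\Delta+2\Delta',\quad
\eta=\min\Big\{\frac1{400L\Delta},\frac{\beta}{5\Delta}\Big\},\quad
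\lambda=(32/\eta)^{2/\eta},\quad R=\lceil\lambda^2\rceil ,
\end{equation}
and put $d=\lceil\eta m\rceil$. From now on $m$ is large in terms of these constants.

\subsection{Encoding the parity system by two permutations}

Give each variable $R$ copies. An \emph{assignment} is a vector $x\in\{\pm1\}^{I\times\Z_R}$, and a \emph{selection} is a vector $r\in\Z_R^I$. Together they determine $x[r]=(x_{i,r_i})_{i\in I}\in\{\pm1\}^I$.

\begin{lem}\label{lem:perm}
There are $\Omega,P_1,P_2,\cX,X_*,Y$ as in Section~3.1, with $m\le n=O(m)$, such that every $X\in\cX$ satisfies $|X|=n/(2L)\ge2m$ and $|X\cap Y|\ge m/5$. Moreover, there are words $u_x,v_r$ over $\{1,2\}$, of length $O(m^2)$, with
\begin{equation}\label{eq:count}
\one_Y^T\,P_{v_r}P_{u_x}\one_{X_*}=\nu(x[r])\qquad\text{for all }x,r.
\end{equation}
\end{lem}
\begin{proof}
Let $\Omega_0$ be the set of triples $(e,k,t)$ with $e\in E$, $k\in\Z_R^{S_e}$ and $t=\pm1$. Put
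\[
X(x)=\Big\{(e,k,t):\ t=\prod_{i\in S_e}x_{i,k_i}\Big\},\qquad Y_0=\{(e,0,-c_e):e\in E\}.
\]
Then $|X(x)|=|\Omega_0|/2$ and $|X(x)\cap Y_0|=\nu(x[0])$. Three kinds of permutation of $\Omega_0$ send each $X(x)$ to a set $X(x')$.
\begin{itemize}
\item The \emph{flip} at $i$ negates $t$ when $i\in S_e$ and $k_i=0$. It has the effect of negating $x_{i,0}$.
\item The \emph{shift} at $i$ subtracts $1$ from $k_i$ when $i\in S_e$. It gives $x'_{i,j}=x_{i,j+1}$.
\item An element $g\in\Gamma$ sends $(e,k,t)$ to $(ge,k\circ g^{-1},t)$. It gives $x'_{gi,j}=x_{i,j}$.
\end{itemize}
Let $\pi_0,\dots,\pi_{L-1}$ be the generators of $\Gamma$, together with the flip and shift at one variable of each orbit. By conjugation, every flip and shift is a product of $O(m)$ of the $\pi_l$. With at most $2Rm$ flips and shifts we pass from the all-ones assignment to any $x$. With $r_i$ shifts at each $i$ we pass from $x$ to an $x'$ with $x'[0]=x[r]$.

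Now take $\Omega=\Omega_0\times\Z_L$, with $P_1(\omega,l)=(\omega,l+1)$ and $P_2(\omega,l)=(\pi_l\omega,l)$. Let $\cX$ consist of the sets $X(x)\times\{l\}$, and put $X_*=X(\one)\times\{0\}$ and $Y=Y_0\times\Z_L$. The word $1^l\,2\,1^{L-l}$ acts on $\Omega_0\times\{0\}$ as $\pi_l$, which yields $u_x$ and $v_r$. Finally, $4Lm\le n\le6LR^\Delta m$.
\end{proof}

Condition \eqref{eq:meet} thus holds both for $\theta=1$ and for $\theta=m/5$. These two values give our two systems.

\section{The size of semidefinite factorizations}\label{sec:rank}

A \emph{rectangle} is a product $\cA\times\cB$ of a set of assignments and a set of selections. Its \emph{density} is $\mu_\cA\mu_\cB$, the product of their uniform probabilities. A \emph{factorization of order $s$} of an array $M$ on a rectangle is an identity
\[
M(x,r)=\tr\big(F(x)G(r)\big),\qquad F(x),G(r)\in\mathbb S_+^s .
\]
Orders add when arrays are added. They also add when factorizations on disjoint rectangles are combined, since each can be extended by zero. In this section $\|\cdot\|$ is the Frobenius norm, and $\SOS_d$ is the set of sums of squares of polynomials of degree at most $d$ on $\{\pm1\}^I$.

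\subsection{Smoothing a factorization}

Averaging over the unselected copies makes a psd-valued function depend only weakly on the selected one. The next lemma transfers this weak dependence to a square root, one variable at a time. Each step doubles the order of the matrices, which costs little compared with $\lambda^{d/2}$.

\begin{lem}\label{lem:smooth}
Let $F$ map assignments to $\mathbb S^s_+$, with $\|F(x)\|\le a$, and let $\cB$ be a nonempty set of selections. There is $r\in\cB$ such that, for every $G\in\mathbb S_+^s$, the function
\[
z\mapsto\E_x\big[\tr(F(x)G)\ \big|\ x[r]=z\big]
\]
is within uniform distance $2\cdot4^m\lambda^{-d/2}a\|G\|/\sqrt{\mu_\cB}$ of $\SOS_d$.
\end{lem}
\begin{proof}
\emph{One variable.} Let $F$ be a psd-valued function of $x\in\{\pm1\}^{\Z_R}$. Put $\bar F=\E F$ and $F_j=\E[x_jF]$. Fix $j$. For $z=\pm1$, the matrix $\E[F\mid x_j=z]=\bar F+zF_j$ is psd. Write its psd square root as $U+zW$. Then
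\[
\bar F=U^2+W^2,\qquad F_j=UW+WU .
\]
We use the argument of \citet{PS}. In an orthonormal eigenbasis of $W$ we have $U_{ii}\ge|W_{ii}|$, because $U\pm W$ is psd, and $(F_j)_{ii}=2U_{ii}W_{ii}$. Hence $\|F_j\|\ge2\|W^2\|$. Define
\[
H_j=\begin{bmatrix}U&\sqrt\lambda W\end{bmatrix}^T\begin{bmatrix}U&\sqrt\lambda W\end{bmatrix},\qquad
J(z)=\begin{bmatrix}\mathrm{Id}\\ z\lambda^{-1/2}\,\mathrm{Id}\end{bmatrix}.
\]
Then $H_j$ is psd and
\begin{equation}\label{eq:step}
\E[F\mid x_j=z]=J(z)^TH_jJ(z).
\end{equation}
Also $\|H_j\|=\|U^2+\lambda W^2\|\le\|\bar F\|+\frac\lambda2\|F_j\|$. Bessel's inequality and $R\ge\lambda^2$ give
\begin{equation}\label{eq:energy}
\E_j\|H_j\|^2\le2\|\bar F\|^2+\frac{\lambda^2}{2R}\sum_j\|F_j\|^2\le2\,\E\|F\|^2 .
\end{equation}

\emph{All variables.} Apply this step to the copies of the first variable, for each fixed value of the rest of $x$. The result is a psd matrix of order $2s$ that depends on $r_1$ and on the rest of $x$. Apply the step to this new function and the second variable, and continue. The right side of \eqref{eq:step} is linear in $H_j$, so it commutes with the later conditional expectations. After $m$ steps we have psd matrices $H_r$, with $s\times s$ blocks indexed by $S,S'\subseteq I$, such that
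\[
\E\big[F(x)\mid x[r]=z\big]=\sum_{S,S'}\lambda^{-(|S|+|S'|)/2}z^Sz^{S'}H_r[S,S'] .
\]
By \eqref{eq:energy}, $\E_r\|H_r\|^2\le2^ma^2$. Choose $r\in\cB$ with $\|H_r\|\le2^{m/2}a/\sqrt{\mu_\cB}$.

\emph{Truncation.} The scalar matrix $\big(\tr(H_r[S,S']G)\big)_{S,S'}$ is psd. Its trace is
\[
t=\tr\big(H_r(\mathrm{Id}\otimes G)\big)\le2^{m/2}\|H_r\|\,\|G\|\le2^ma\|G\|/\sqrt{\mu_\cB}.
\]
Splitting it into psd matrices of rank one expresses our function as $\sum_iq_i^2$, where the coefficients of the polynomials $q_i$ satisfy $\sum_{i,S}\lambda^{|S|}\hat q_i(S)^2=t$. Let $\bar q_i$ be the part of $q_i$ of degree at most $d$. By Cauchy--Schwarz and Parseval,
\[
\E_z\Big|\sum_i(q_i-\bar q_i)(q_i+\bar q_i)\Big|\le(\lambda^{-d}t)^{1/2}(4t)^{1/2}=2\lambda^{-d/2}t .
\]
The uniform error is at most $2^m$ times this mean error.
\end{proof}

\subsection{Sums of squares of low degree}

The first functional below is that of \citet{Gri} and \citet{Sch}. It treats the parity system as if it were consistent. The second is a noisy version, which we need for rectangles.

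\begin{lem}\label{lem:dual}
There are linear functionals $\Lambda_0,\Lambda_1$ on the functions $g:\{\pm1\}^I\to\R$ that are nonnegative on $\SOS_d$, satisfy $|\Lambda_ig|\le2^m\max|g|$, and have the following properties:
\begin{enumerate}
\item[(a)] $\Lambda_01=1$ and $\Lambda_0\nu=0$;
\item[(b)] $\Lambda_1\big((\nu-\tau)g\big)\le-\eta^m\,\E_zg$ for all $g\in\SOS_d$ and $\tau\ge m/(80L)$, where $z$ is uniform.
\end{enumerate}
\end{lem}
\begin{proof}
Call $T\subseteq E$ \emph{small} if $|T|\le\beta m/2$. By Lemma~\ref{lem:parity}(ii), distinct small sets have distinct images under $\partial$. Since $\Delta(2d+\Delta)\le\beta m/2$, the same property gives
\begin{equation}\label{eq:small}
T,T'\text{ small and }|\partial(T\oplus T')|\le2d+\Delta\quad\Longrightarrow\quad T\oplus T'\text{ small}.
\end{equation}
Set $\Lambda_0z^S=\prod_{e\in T}c_e$ if $S=\partial T$ with $T$ small, and $\Lambda_0z^S=0$ otherwise. This gives (a), and $|\Lambda_0g|\le\sum_S|\hat g(S)|\le2^m\max|g|$.

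For sets of at most $d$ variables, write $S\sim S'$ if $S\oplus S'=\partial T$ with $T$ small. By \eqref{eq:small} this is an equivalence relation. If $S_0$ represents a class and $\chi(S)=\Lambda_0z^{S\oplus S_0}$, then $\Lambda_0z^{S\oplus S'}=\chi(S)\chi(S')$ within that class. So, for $\deg q\le d$,
\begin{equation}\label{eq:squares}
\Lambda_0q^2=\sum_{\text{classes }C}\Big(\sum_{S\in C}\chi(S)\hat q(S)\Big)^2\ge0 .
\end{equation}
Taking $T'=\{e\}$ in \eqref{eq:small} also gives
\begin{equation}\label{eq:ideal}
\Lambda_0(z^{S_e}g)=c_e\Lambda_0g\qquad\text{when }\deg g\le2d .
\end{equation}

Let $y\in\{\pm1\}^I$ have independent entries, equal to $-1$ with probability $\eta$, and let $|y|$ count its negative entries. Define $\Lambda_1g=\E_y\Lambda_0[g(yz)]$, where $yz$ is the entrywise product and $\Lambda_0$ acts on $z$. It inherits the bound and the nonnegativity of $\Lambda_0$.

It suffices to prove (b) for $g=q^2$. By \eqref{eq:squares}, $\Phi(y)=\Lambda_0[q(yz)^2]$ belongs to $\SOS_d$. By \eqref{eq:ideal} and Lemma~\ref{lem:parity}(i),
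\[
\Lambda_0\big[\nu(yz)q(yz)^2\big]=\tfrac12\sum_e(1-y^{S_e})\,\Phi(y)\le\Delta|y|\,\Phi(y).
\]
Let $\deg h\le d$, and let $\E_i$ denote averaging over $y_i$. Expansion in the orthonormal product basis gives $\sum_i\E_y(h-\E_ih)^2\le d\,\E_yh^2$. Therefore
\[
\E_y\big[|y|h^2\big]\le\sum_i\Big(2\eta\,\E_y(\E_ih)^2+2\,\E_y(h-\E_ih)^2\Big)\le2(\eta m+d)\,\E_yh^2 .
\]
By \eqref{eq:constants}, $2\Delta(\eta m+d)\le\tau-1$ for large $m$. Hence $\Lambda_1((\nu-\tau)q^2)\le-\E_y\Phi$. Every $y$ has probability at least $\eta^m$, and $\sum_y\Phi(y)=2^m\E_zq^2$. This proves (b).
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{prop:rank}
Let $\theta/(16L)\le\tau\le\theta/4$ and $M_\tau(x,r)=\nu(x[r])-\tau$.
\begin{enumerate}
\item[(a)] If $\theta=1$, every factorization of the whole array $M_\tau$ has order at least $2^m$.
\item[(b)] If $\theta=m/5$, every factorization of $M_\tau$ on a rectangle of density $\mu$ has order at least $\mu2^m$.
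\end{enumerate}
\end{prop}
\begin{proof}
Put $f=\nu-\tau$, so that $0<f\le3m$. Take a factorization of order $s$ on a nonempty rectangle $\cA\times\cB$.

We first rescale the factors (compare \citealp{BDP}). Restrict all matrices to the sum of the ranges of the $F(x)$. Choose a convex combination of the $F(x)$ with maximal determinant. Make it the identity by a congruence, and apply the inverse transpose congruence to the $G(r)$. Differentiating the determinant in the direction $F(x)-\mathrm{Id}$ gives $\tr F(x)\le s$. Moreover $\tr G(r)$ is a convex combination of values of $f$. Thus $\|F(x)\|\le s$ and $\|G(r)\|\le3m$.

Apply Lemma~\ref{lem:smooth}, with $a=2s$, to the function equal to $\operatorname{diag}(F(x),1)$ on $\cA$ and to zero elsewhere. It provides some $r\in\cB$. Let $h(z)=\Pr(x\in\cA\mid x[r]=z)$, whose mean is $\mu_\cA$. The test matrices $\operatorname{diag}(G(r),0)$ and $\operatorname{diag}(0,1)$ give $g,g'\in\SOS_d$ with
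\[
\max|fh-g|\le\zeta,\qquad\max|h-g'|\le\zeta,\qquad
\zeta=\frac{12ms\,(\eta/8)^m}{\sqrt{\mu_\cB}} .
\]
Here we used $\lambda^{d/2}\ge(32/\eta)^m$.

In case (a), $h=1$ and $\mu_\cB=1$. Then $0\le\Lambda_0g\le-\tau+2^m\zeta$, so $1/(16L)\le12ms\,4^{-m}$.

In case (b), $\max|g-fg'|\le(3m+1)\zeta$, so
\[
0\le\Lambda_1g\le-\eta^m(\mu_\cA-\zeta)+2^m(3m+1)\zeta .
\]
Hence $\mu_\cA\le5m(2/\eta)^m\zeta$ and $\mu\le\mu_\cA\sqrt{\mu_\cB}\le60m^2s\,4^{-m}$. Both claims follow for large $m$.
\end{proof}

\section{The cost of proving positivity and stability}\label{sec:main}

\subsection{From cones to factorizations}

The first lemma is one direction of the theorem of \citet{GPT}. The second absorbs the terms in $\varepsilon$ and small perturbations of the modes.

\begin{lem}\label{lem:factor}
Let $\cK$ have size $s$. If the vectors $a_x$ lie in $\cK$ and the functionals $b_r$ are nonnegative on $\cK$, then $b_r^Ta_x$ has a factorization of order $s$.
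\end{lem}
\begin{proof}
Write $\cK=\Pi(\mathcal L\cap\mathbb S_+^s)$, with $\mathcal L$ spanned by its psd elements. After restricting to the range of a psd element of maximal rank, $\mathcal L$ contains a positive definite matrix. By the Krein extension theorem, $b_r^T\Pi(\cdot)$ then agrees on $\mathcal L$ with $\tr(\,\cdot\,G(r))$ for some psd $G(r)$. Take for $F(x)$ a psd preimage of $a_x$ in $\mathcal L$.
\end{proof}

\begin{lem}\label{lem:error}
Let $a_x,b_r\in[-1,1]^n$, and let $a'_x,b'_r$ differ from them by at most $n^{-2}$ in each entry. Then both arrays $4/n\pm(b_r'^Ta_x'-b_r^Ta_x)$ have a factorization of order $4n$.
\end{lem}
\begin{proof}
The difference equals $(b'_r-b_r)^Ta'_x+b_r^T(a'_x-a_x)$. This is a sum of $2n$ terms $2n^{-2}\phi(x)\psi(r)$ with $|\phi|,|\psi|\le1$. For each term use
\[
2(1\pm\phi\psi)=(1+\phi)(1\pm\psi)+(1-\phi)(1\mp\psi).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:cover}
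Take system \eqref{eq:system} with the data of Lemma~\ref{lem:perm} and $\theta\in\{1,m/5\}$, or any sufficiently close triple. Let $(\cK_q)$ be a path-complete family for it, with finite sizes $s_q$, and put $\tau=\theta/(8L)-4/n$. Then all pairs $(x,r)$ are covered by rectangles $\cA_q\times\cB_q$ on which $M_\tau$ has a factorization of order $s_q+4n$. If the automaton is complete, co-complete or unambiguous, the rectangles can be chosen disjoint.
\end{lem}
\begin{proof}
Put $a_x=P_{u_x}\one_{X_*}$ and $b_r=P_{v_r}^T\ell$. By \eqref{eq:count},
\[
b_r^Ta_x=\nu(x[r])-\theta/(8L).
\]
Let $(A'_\sigma)$ be the triple under consideration. Since $\ell^Tp>0$, the matrix $A_0'$ has a simple positive dominant eigenvalue, with eigenvectors $p',\ell'$ close to $p,\ell$. Put $a'_x=A'_{u_x}p'$ and $b'_r=A'^T_{v_r}\ell'$.

The matrices $A_1,A_2$ are doubly stochastic. So, for $w$ over $\{1,2\}$, the absolute row and column sums of $A_w-P_w$ are at most $2\varepsilon|w|$. For the unperturbed triple, the entries of $a'_x-a_x$ and $b'_r-b_r$ are therefore $O(n^{-3})$. Only finitely many words occur, so these entries stay below $n^{-2}$ in a neighborhood of that triple. By Lemma~\ref{lem:error}, $b_r'^Ta'_x\ge b_r^Ta_x-4/n>0$.

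Let $\cA_q$ be the set of $x$ for which a left-infinite path labeled $\cdots000\,u_x$ ends at $q$. Let $\cB_q$ be the set of $r$ for which a right-infinite path labeled $v_r\,000\cdots$ starts at $q$. By path-completeness these rectangles cover all pairs.

Each infinite tail of zeros contains a cycle, to which Lemma~\ref{lem:perron} applies. Following the paths, we find that one of $\pm a'_x$ lies in $\cK_q$ when $x\in\cA_q$, and one of $\pm b'_r$ is nonnegative on $\cK_q$ when $r\in\cB_q$. By Lemma~\ref{lem:factor}, $|b_r'^Ta'_x|=b_r'^Ta'_x$ has a factorization of order $s_q$ on $\cA_q\times\cB_q$. Adding $4/n-(b_r'^Ta'_x-b_r^Ta_x)$ gives $M_\tau$ and raises the order by $4n$.

For an unambiguous automaton the rectangles are already disjoint. For a complete one, every $\cB_q$ contains all selections, and we shrink the $\cA_q$ to a partition. The co-complete case is symmetric.
\end{proof}

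\subsection{Positivity}

Below, $c>0$ is an absolute constant. Matrices have \emph{short entries} if their entries are rational, with numerators and denominators bounded by a fixed polynomial in $n$.

\begin{thm}[Exponential saving]\label{thm:gap}
For infinitely many $n$, there is a triple of $n\times n$ matrices with short entries such that this triple, and every sufficiently close one, has the following properties under arbitrary switching.
\begin{enumerate}
\item[(a)] It has a common contracting cone.
\item[(b)] It has a strict path-complete family of $n$ simplicial cones, hence of size at most $n^2$.
\item[(c)] Every common invariant cone has size at least $2^{cn}$. So does every path-complete family on a complete, co-complete or unambiguous automaton.
\end{enumerate}
\end{thm}
\begin{proof}
Take \eqref{eq:system} with the data of Lemma~\ref{lem:perm} and $\theta=1$. Proposition~\ref{prop:upper} gives (a) and (b), and strict inclusions persist under small perturbations.

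A common cone is a family on a complete automaton with one state. Consider any family as in (c), of finite size $s=\sum_qs_q$. The disjoint rectangles of Lemma~\ref{lem:cover} give a factorization of the whole array $M_\tau$, of order $\sum_q(s_q+4n)\le5ns$. For large $m$, this $\tau$ lies in the range of Proposition~\ref{prop:rank}. Part (a) of that proposition gives $5ns\ge2^m$, and $n=O(m)$.
\end{proof}

By Proposition~\ref{prop:subset}, properties (a) and (b) imply a common contracting cone of size $2^nn^2$. So (c) is optimal up to the value of $c$. Since the theorem holds on an open set, it also holds for invertible matrices with no common invariant subspace, the class for which \citet{FJS} designed their algorithm.

The certificate in (b) is also easy to verify. In the bases of the simplicial cones, each transition is a matrix with positive entries. Path-completeness follows from the inconsistency of the parity system, which Gaussian elimination modulo $2$ establishes.

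Raising $\theta$ removes the saving. One coordinate in $Y$ is then no longer enough to make $\ell^T\xi$ positive.

\begin{thm}[Limit of the method]\label{thm:limit}
For infinitely many $n$, there is a triple of $n\times n$ matrices with short entries that has a common contracting cone of contraction ratio at most $1-n^{-7}$, while every path-complete family, on every automaton, has size at least $2^{cn}$.
\end{thm}
\begin{proof}
Take $\theta=m/5$. The common cone is given by Proposition~\ref{prop:upper}(a). For a family of finite size $s$, the densities of the rectangles in Lemma~\ref{lem:cover} sum to at least $1$. Proposition~\ref{prop:rank}(b) gives $5ns\ge\sum_q(s_q+4n)\ge2^m$.
\end{proof}

\subsection{Stability}

A \emph{path-complete family of norms with rate $\gamma$} consists of norms $V_q$ on a path-complete automaton such that $V_j(B_\sigma\xi)\le\gamma V_i(\xi)$ for every transition $i\xrightarrow{\sigma}j$ \citep{AJPR}. The size of a norm $V$ is that of its epigraph $\{(t,\xi):V(\xi)\le t\}$. A weighted $\ell_1$ norm has size at most $2n+1$.

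\begin{thm}\label{thm:norms}
For infinitely many $n$, there are two triples of nonnegative $n\times n$ matrices, with short entries and joint spectral radius at most $1-n^{-5}$, such that:
\begin{enumerate}
\item[(a)] The first has a path-complete family of $n$ weighted $\ell_1$ norms with rate $1-n^{-5}$. Every common norm with rate $1$ has size at least $2^{cn}$, and so does every family with rate $1$ on a complete or co-complete automaton.
\item[(b)] For the second, every path-complete family of norms with rate $1$, on every automaton, has size at least $2^{cn}$.
\end{enumerate}
\end{thm}
\begin{proof}
Use the data of Lemma~\ref{lem:perm}, with $\theta=1$ in (a) and $\theta=m/5$ in (b). Put $\kappa=|X_*|-\theta/4$ and
\[
B_0=\kappa^{-1}\one_{X_*}(\one-\one_Y)^T,\qquad B_\sigma=(1-\varepsilon)P_\sigma\quad(\sigma=1,2).
\]
Consider the norm whose unit ball is the convex hull of the vectors $\pm\one_X$, $X\in\cX$, and the signed coordinate vectors. On this ball, $|(\one-\one_Y)^T\xi|\le|X_*|-\theta\le(1-\varepsilon)\kappa$. So every mode has operator norm at most $1-\varepsilon$.

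For $\theta=1$, put $V_\omega(\xi)=\|\xi\|_1-|\xi_\omega|/2$ on the automaton of Proposition~\ref{prop:upper}. The transitions labeled $1$ or $2$ have rate $1-\varepsilon$. For $\omega\in Y$ and $\omega'\in X_*$,
\[
V_{\omega'}(B_0\xi)\le\frac{|X_*|-1/2}{|X_*|-1/4}\,V_\omega(\xi)\le(1-\varepsilon)V_\omega(\xi).
\]

For the lower bounds, take any family $(V_q)$ with rate $1$ and finite size $s=\sum_q s_q$. Put
\[
t_j=V_j(\one_{X_*}),\qquad a'_x=B_{u_x}\one_{X_*},\qquad b'_r=B_{v_r}^T(\one-\one_Y).
\]
To each pair of states $(q,j)$ associate the rectangle defined by
\begin{equation}\label{eq:normrect}
V_q(a'_x)\le t_j,\qquad t_j|b_r'^T\xi|\le\kappa V_q(\xi)\quad\text{for all }\xi .
\end{equation}
These rectangles cover all pairs $(x,r)$. Indeed, follow a path labeled $(0\,u_xv_r)^{|Q|}\,0$ and record the state after each $0$. Some state repeats, so two consecutive recorded states $j,j'$ satisfy $t_{j'}\ge t_j$. The state $q$ between $u_x$ and $v_r$ on that segment satisfies \eqref{eq:normrect}.

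On this rectangle, $(t_j,a'_x)$ lies in the epigraph of $V_q$, and $(\kappa/t_j,-b'_r)$ is nonnegative on the epigraph. By Lemma~\ref{lem:factor}, $\kappa-b_r'^Ta'_x$ has a factorization of order $s_q$ there. With $\varepsilon$ replaced by $0$, this array is $\nu(x[r])-\theta/4$, and the entries of $a'_x,b'_r$ change by $O(n^{-3})$. By Lemma~\ref{lem:error}, $M_\tau$ has a factorization of order $s_q+4n$ on the rectangle, where $\tau=\theta/4-4/n$.

In case (b), Proposition~\ref{prop:rank}(b) gives $2^m\le|Q|\sum_q(s_q+4n)\le5ns^2$. In case (a), a common norm gives a single rectangle, so $s+4n\ge2^m$. A family on a complete automaton yields a common norm by summing the epigraphs, and one on a co-complete automaton does so by intersecting them. Neither operation increases the total size.
\end{proof}

\begin{remark}
Theorem~\ref{thm:norms} also constrains the sum-of-squares Lyapunov functions of \citet{PJ}, which need not be convex. Let $p_q$ be forms of degree $2k$. Suppose that $p_q-\alpha\|\xi\|_2^{2k}$, for some $\alpha>0$, and $p_i-p_j\circ B_\sigma$, for each transition, are sums of squares.

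Consider the linear functionals $\Lambda$ on polynomials of degree at most $2k$ that are nonnegative on squares and satisfy $\Lambda p_q\le\Lambda1=1$. They form a compact set, because $\Lambda\|\xi\|_2^{2j}$ is convex in $j$ and bounded at $j=0,k$. Their vectors of first moments form the unit ball of a norm of size at most $\binom{n+k}{k}+1$. These norms are a family with rate $1$, as one sees by composing $\Lambda$ with $B_\sigma$. So in case (b), $|Q|\binom{n+k}{k}$ must be exponential in $n$ for every automaton.
\end{remark}

\section{Conclusions and further directions}

Path-complete positivity can shorten a proof of positivity exponentially, even when the common cone may use any LMI description, and it cannot shorten it by more. In our examples the saving comes from ambiguity in the automaton, which guesses a coordinate among several possible ones. Windows of past and future modes do not reproduce it. Other systems with an inverse polynomial contraction margin have no small LMI certificate on any automaton.

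The results are asymptotic. The constants in \eqref{eq:constants} make $c$ extremely small, and examples of moderate dimension would be useful. The lower bounds concern convex certificates and those that reduce to them, so general nonconvex descriptions are not covered. Our short certificates are polyhedral, and we do not know whether a small family of ellipsoidal cones or quadratic norms can outperform every common LMI certificate to the same extent. Finally, the automaton was designed together with the system. Finding such an automaton from the matrices alone remains open.

\begin{thebibliography}{99}\small

\bibitem[Ahmadi and Jungers(2016)]{AJ}
A.A. Ahmadi and R.M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.}, 21, 2016. arXiv:1504.03761.

\bibitem[Ahmadi et~al.(2014)]{AJPR}
A.A. Ahmadi, R.M. Jungers, P.A. Parrilo and M. Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM J. Control Optim.}, 52, 2014.

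\bibitem[Angeli et~al.(2017)]{AAJP}
D. Angeli, N. Athanasopoulos, R.M. Jungers and M. Philippe. Path-complete graphs and common Lyapunov functions. \emph{Proc. HSCC}, 2017. arXiv:1612.03983.

\bibitem[Berger et~al.(2018)]{BFJ}
G.O. Berger, F. Forni and R.M. Jungers. Path-complete $p$-dominant switching linear systems. arXiv:1808.09757, 2018.

\bibitem[Bri\"et et~al.(2015)]{BDP}
J. Bri\"et, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.}, 153, 2015.

\bibitem[Bushell(1973)]{Bus}
P.J. Bushell. Hilbert's metric and positive contraction mappings in a Banach space. \emph{Arch. Ration. Mech. Anal.}, 52, 1973.

\bibitem[Forni et~al.(2017)]{FJS}
F. Forni, R.M. Jungers and R. Sepulchre. Path-complete positivity of switching systems. \emph{IFAC-PapersOnLine}, 50(1), 2017. arXiv:1611.02603.

\bibitem[G\"o\"os et~al.(2018)]{GJW}
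M. G\"o\"os, R. Jain and T. Watson. Extension complexity of independent set polytopes. \emph{SIAM J. Comput.}, 47, 2018.

\bibitem[Gouveia et~al.(2013)]{GPT}
J. Gouveia, P.A. Parrilo and R.R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38, 2013.

\bibitem[Grigoriev(2001)]{Gri}
D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259, 2001.

\bibitem[Hrube\v{s}(2012)]{Hru}
P. Hrube\v{s}. On the nonnegative rank of distance matrices. \emph{Inform. Process. Lett.}, 112, 2012.

\bibitem[Lee et~al.(2015)]{LRS}
J.R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. STOC}, 2015.

\bibitem[Lubotzky et~al.(1988)]{LPS}
A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.

\bibitem[Parrilo and Jadbabaie(2008)]{PJ}
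P.A. Parrilo and A. Jadbabaie. Approximation of the joint spectral radius using sum of squares. \emph{Linear Algebra Appl.}, 428, 2008.

\bibitem[Philippe et~al.(2019)]{PAAJ}
M. Philippe, N. Athanasopoulos, D. Angeli and R.M. Jungers. On path-complete Lyapunov functions: geometry and comparison. \emph{IEEE Trans. Automat. Control}, 64, 2019. arXiv:1712.00381.

\bibitem[Powers and St{\o}rmer(1970)]{PS}
R.T. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16, 1970.

\bibitem[Schoenebeck(2008)]{Sch}
G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{Proc. FOCS}, 2008.

\bibitem[Sipser and Spielman(1996)]{SS}
M. Sipser and D.A. Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem[Vandergraft(1968)]{Van}
J.S. Vandergraft. Spectral properties of matrices which have invariant cones. \emph{SIAM J. Appl. Math.}, 16, 1968.

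\bibitem[Yannakakis(1991)]{Yan}
M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.

\end{thebibliography}

\end{document}
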